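# Minimax Regret of Reinforcement Learning via Policy Codes: A Characterization and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which property of the dynamics determines the minimax regret of a Markov decision process (MDP). The agent follows one trajectory of length $T$ in an arbitrary state space, has $K$ actions, and knows that the environment is one of $N$ given models. We view the dynamics as a channel from a stationary policy to one stationary state-action pair. Let $\kappa(u)$ be the size of the largest code for this channel in which posterior sampling decodes every codeword with probability at least $u$. For every family of mixing dynamics and every $N\ge T$, the worst-case minimax regret equals $\inf_u\{uT+\kappa(u)\}$, up to a factor $\sqrt{\log N}$ and powers of the mixing time. For MDPs with ergodicity coefficient $\gamma$, we close the logarithmic gap and find a phase transition. The contextual bandit rate $\sqrt{KT\log N}$ persists when $\gamma K<1$ and acquires a square-root logarithmic factor at $\gamma K=1$. For $\gamma K>1$, the exponent of $T$ is $\log K/\log(K/\gamma)$.

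## I. Introduction

A policy is robust if its regret is small in every environment of a given class. The best such guarantee is the minimax regret. Following work on partial monitoring [2] and finite MDPs [3], Bongole et al. [1] give conditions under which it equals the worst-case minimum Bayesian regret. They then bound it using information-theoretic results from [4]. Their explicit rates, such as $\sqrt{KT\log N}$ for contextual bandits, concern problems in which actions do not affect states. For general MDPs, their bounds involve divergences along a Thompson sampling trajectory and have no matching lower bound. This leaves open which information quantity replaces $K$ once the agent can steer the state.

Several sufficient conditions for learning in large state spaces are known. For episodic problems they include coverability [5] and $L_1$-coverability [6]. For a single trajectory, He et al. [7] obtain $\sqrt T$ regret from an eluder-type coefficient, assuming a bounded optimal bias where we assume mixing. The decision-estimation coefficient [8], [9] gives both upper and lower bounds. It is a variational problem over the entire model class, and it requires independent episodes. Jia et al. [10] fix a policy class and take the worst case over dynamics. We fix the admissible dynamics and take the worst case over model classes.

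Our results are as follows. (i) We define policy codes and prove a minimax theorem that turns a bound on their size into an exploration scheme without resets. (ii) We bound the minimax regret in terms of $\kappa$ when both rewards and transitions are unknown. (iii) We prove a converse for every mixing transition kernel, even a known one, which yields the characterization in Corollary 1. (iv) Theorem 4 determines the rate for ergodic MDPs with no further structure. For $N\ge(8KT)^4$ and $T\ge K\log N$, with constants depending only on $\gamma$ and $K$, the rate is

$$
\begin{cases}
\sqrt{KT\log N}, & \gamma K<1,\\[2pt]
\sqrt{KT\log N\,\log_K(T/\log N)}, & \gamma K=1,\\[2pt]
T^{\alpha}(\log N)^{1-\alpha},\quad \alpha=\dfrac{\log K}{\log(K/\gamma)}, & \gamma K>1.
\end{cases}
\tag{1}
$$

Several ingredients come from earlier work. Policy elimination with a design supplied by the minimax theorem is due to Dudík et al. [11], and square-root likelihood weights are standard [12]. Our decoder is the stochastic likelihood decoder of [13], and its success probability has the form of the coverage objective in [6]. The instance for Theorem 4 combines a tree construction, as in [14], with the random expert advice of [15], [16]. Exponents that balance branching against forgetting also occur in open-loop planning [17] and off-policy evaluation [18].

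## II. Notation and Preliminaries

Calligraphic letters denote sets, fraktur letters denote regrets, and $\Delta(\mathcal X)$ is the set of probability measures on $\mathcal X$. We write $\mu(g)=\int g\,d\mu$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, $0^0=1$, and $c,C$ are positive universal constants that may change between occurrences. All functions are measurable.

The affinity of two laws is $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$, and their total variation distance satisfies $\mathrm{TV}\le\sqrt{2(1-\operatorname{Aff})}$. We also use Pinsker's inequality and

$$D_{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}.$$

## III. Model and Definitions

The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ has $K\ge2$ elements, and $\mathcal Z=\mathcal S\times\mathcal A$. A class $\mathcal M$ consists of an initial state law and models indexed by a finite set $\mathcal O$. Given $Z_t=(S_t,A_t)$, model $\theta$ draws the reward $R_t\in[0,1]$ and the next state from a joint kernel $Q_\theta(\cdot|Z_t)$. Its transition kernel is $p_\theta$ and its mean reward is $r_\theta$.

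The agent knows $\mathcal M$ and $T$. It observes states and the rewards of its own actions, and may use any randomized, history-dependent policy $\pi$. A *stationary policy* is a map $f:\mathcal S\to\mathcal A$.

**Definition 1 (Minimax Regret).** Let $U(\pi,\theta)$ be the expected reward over $T$ steps. As in [1], set

$$\mathfrak R(\pi,\theta)=\sup_fU(f,\theta)-U(\pi,\theta),\qquad \mathfrak M_{\mathcal M}=\inf_\pi\max_{\theta\in\mathcal O}\mathfrak R(\pi,\theta).$$

For a family $\mathcal D$ of transition kernels and $N\ge2$, let $\mathfrak M(\mathcal D,N,T)$ be the supremum of $\mathfrak M_{\mathcal M}$ over classes with $|\mathcal O|\le N$ and every $p_\theta\in\mathcal D$.

For finite $\mathcal O$, the minimax regret equals the worst-case minimum Bayesian regret [1, Theorem 1], so our results describe both. We use the following weak form of mixing.

**Definition 2 (Averaging Time).** A kernel has averaging time at most $\tau\ge1$ if every stationary policy $f$ has an invariant state law $\mu_f$ such that

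$$\Big|\mathbb E^f_s\sum_{t=1}^kg(Z_t)-k\,d_f(g)\Big|\le\tau \tag{2}$$

for all initial states $s$, all $k$, and all $g:\mathcal Z\to[0,1]$. Here $d_f$ is the law of $(S,f(S))$ for $S\sim\mu_f$.

A kernel whose *ergodicity coefficient* $\sup_{z,z'}\mathrm{TV}(p(\cdot|z),p(\cdot|z'))$ is at most $\gamma<1$ satisfies (2) with $\tau=1/(1-\gamma)$. An episodic MDP with $H$ layers satisfies it with $\tau=2H$.

Throughout, every kernel in $\mathcal D$ has averaging time at most $\tau$. We write $d_f^\theta$ for $d_f$ in model $\theta$, and set $\rho_\theta(f)=d_f^\theta(r_\theta)$ and $\rho_\theta^*=\sup_f\rho_\theta(f)$. By (2), the benchmark $\sup_fU(f,\theta)$ is within $\tau$ of $T\rho^*_\theta$.

**Definition 3 (Policy Code).** Fix a kernel and a list $f_1,\dots,f_n$ of stationary policies, with repetitions allowed. Put $d_i=d_{f_i}$ and $F=\sum_id_i$. Let $\varphi_i$ be the density of $d_i$ with respect to $F$, chosen so that $\varphi_i\ge0$ and $\sum_i\varphi_i=1$ everywhere. The list is a *$u$-code* if

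$$e_i:=d_i(\varphi_i)=F(\varphi_i^2)\ge u\quad\text{for all }i.$$

Let $\kappa(u)$ be the supremum of the lengths of $u$-codes over kernels in $\mathcal D$, so that $\kappa(u)=0$ for $u>1$. Define

$$\Lambda(T,\ell)=\inf_{u>0}\{uT+\ell\,\kappa(u)\}.$$

To interpret $e_i$, send a uniformly chosen index $i$ by drawing one sample from $d_i$, and decode by sampling from the posterior. Then $e_i$ is the probability that $i$ is decoded correctly.

**Proposition 1.**

1. *We have $e_i=\max_{g\ge0}d_i(g)^2/F(g^2)$. In particular, deleting other entries cannot decrease $e_i$.*
2. *For integers $k\ge1$, $\kappa(u)\ge k\,\kappa(ku)$. Hence $\Lambda(T,\ell)\le\lceil\sqrt\ell\,\rceil\Lambda(T,1)$.*
3. *Suppose that each $d_f$ is bounded by a fixed measure $M$ plus a measure of mass at most $\varepsilon$. Then a $u$-code of length $n$ satisfies $nu\le M(\mathcal Z)+n\varepsilon$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality, with equality at $g=\varphi_i$. Repeating every entry $k$ times divides each $e_i$ by $k$, which gives $\kappa(u)\ge k\kappa(ku)$. For $k=\lceil\sqrt\ell\,\rceil$, it follows that $kuT+\ell\kappa(ku)\le k(uT+\kappa(u))$. Finally, $nu\le\sum_id_i(\varphi_i)\le M(\sum_i\varphi_i)+n\varepsilon$. ∎

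## IV. A Minimax Theorem for Exploration

We show that $O(\kappa(u))$ policies from any finite set suffice to explore on behalf of that set. A trajectory samples each $d_f$ only approximately, so we first need a counting bound that tolerates perturbations.

**Lemma 1.** *Fix a kernel in $\mathcal D$, $u\in(0,1]$, and a finite list of stationary policies with laws $d_i$. Let $m_i$ be probability measures with $\mathrm{TV}(m_i,d_i)\le u$. Call $i$ exposed if some $g:\mathcal Z\to[0,1]$ satisfies*

$$d_i(g)>7u,\qquad\sum_{j\ne i}m_j(g^2)\le u.$$

*Then at most $2\kappa(u)$ indices are exposed.*

*Proof.* Let $I$ be the set of exposed indices, $M=\sum_{i\in I}m_i$, and $F=\sum_{i\in I}d_i$. Choose nonnegative densities $\chi_i=dm_i/dM$ that sum to one everywhere, and put $b_i=m_i(\chi_i)=M(\chi_i^2)$.

A witness $g$ for $i$ has $m_i(g)>6u$. Scale it down until $m_i(g)=6u$. Then $M(g^2)\le7u$, and Cauchy–Schwarz gives $b_i\ge36u/7\ge5u$.

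Set $\psi_i=(5u/b_i)\chi_i$. Then $m_i(\psi_i)=5u$, $M(\psi_i^2)\le5u$, and $\sum_i\psi_i^2\le1$. The total variation assumption gives

$$d_i(\psi_i)\ge4u,\qquad\sum_{i\in I}F(\psi_i^2)\le5u|I|+u|I|.$$

At least half of the indices in $I$ therefore have $F(\psi_i^2)\le12u$, and for them $d_i(\psi_i)^2/F(\psi_i^2)\ge u$. By Proposition 1, they form a $u$-code. ∎

Fix $u\in(0,1]$ with $\kappa(u)<\infty$, and set

$$n=20\kappa(u),\qquad L=\lceil80\tau/u\rceil.$$

A *block* follows one stationary policy for a waiting period of length uniform on $\{0,\dots,L-1\}$, and then for a measurement period of $L$ steps. A *design* is a list $(f_1,\dots,f_n)$ of stationary policies. A *round* executes one block for each entry, in order.

Let $\tilde S_i$ be the state at the start of measurement $i$. In model $\theta$, let $m_i$ be the average of the laws of the first $L$ state-action pairs under $f_i$, started from $\tilde S_i$. By (2), $\mathrm{TV}(m_i,d^\theta_{f_i})\le u$. Also, given the design and the past before block $i$, the law of $\tilde S_i$ is within $1/80$ of $\mu_{f_i}^\theta$.

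We say that the round *misses* $f$ in model $\theta$ if some $g:\mathcal Z\to[0,1]$ satisfies

$$d_f^\theta(g)>7u,\qquad\sum_{i=1}^nm_i(g^2)\le u.$$

This event is measurable, since by scaling and approximation it suffices to consider countably many simple functions $g$.

**Theorem 1.** *Let $\mathcal F$ be a finite set of stationary policies, $s$ a starting state, and $w\in\Delta(\mathcal O)$. There is a distribution over designs in $\mathcal F^n$ such that*

$$\sum_\theta w(\theta)\,\mathbb P_\theta(\text{the round misses }f)\le\frac18\quad\text{for every }f\in\mathcal F.$$

*Proof.* The left side is the payoff of a finite zero-sum game in which one player chooses the design and the other chooses $f$. By von Neumann's minimax theorem, it suffices to respond to each $q\in\Delta(\mathcal F)$. We draw the design i.i.d. from $q$ and prove the bound for each $\theta$ separately.

Run $n+1$ blocks with policies drawn i.i.d. from $q$. By Lemma 1, some fixed index $i$ is exposed with probability at most $2\kappa(u)/(n+1)<1/10$.

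Consider a second experiment in which $f_i$ is drawn but block $i$ is skipped. The probability that the remaining blocks miss $f_i$ is exactly the payoff to be bounded. In both experiments, the event of interest is the same function of the policies and of $(\tilde S_j)_{j\ne i}$.

If $i=n+1$, these variables have the same law in both experiments. Otherwise, condition on the policies and the past before block $i$. In each experiment, the law of $\tilde S_{i+1}$ is within $1/80$ of $\mu^\theta_{f_{i+1}}$, and the evolution from $\tilde S_{i+1}$ onward has the same kernel. The two probabilities thus differ by at most $1/40$, and $1/10+1/40=1/8$. ∎

## V. Upper Bounds on Minimax Regret

Let $\theta^\star$ denote the true model. A round that is unlikely to miss $f$ gives evidence against any model that misjudges the value of $f$.

**Lemma 2.** *Consider a round with a random design. Suppose that*

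$$|\rho_\theta(f)-\rho_{\theta^\star}(f)|>30\tau u,\qquad\mathbb P_\theta(\text{the round misses }f)\le\tfrac12.$$

*Then the laws of the round under $\theta$ and $\theta^\star$ have affinity at most $7/8$.*

*Proof.* Put $D(z)=\big(1-\operatorname{Aff}(Q_\theta(\cdot|z),Q_{\theta^\star}(\cdot|z))\big)^{1/2}$. Let $v_k$ be the $k$-step value function of $f$ in $\theta^\star$. Its oscillation is at most $2\tau$, and

$$v_{k+1}(s)=\mathbb E_{\theta^\star}[R+v_k(S')\mid s,f(s)].$$

Replacing $\theta^\star$ by $\theta$ in this one-step expectation changes it by at most $3\sqrt2\,\tau D(s,f(s))$. Integrating against the invariant law $\mu=\mu_f^\theta$ gives

$$|\mu(v_{k+1})-\mu(v_k)-\rho_\theta(f)|\le3\sqrt2\,\tau\,d_f^\theta(D).$$

Since $v_k/k\to\rho_{\theta^\star}(f)$ uniformly, averaging over $k$ bounds $|\rho_\theta(f)-\rho_{\theta^\star}(f)|$ by the same quantity. Hence $d^\theta_f(D)>7u$. Whenever $f$ is not missed, we therefore have $\sum_im_i(D^2)>u$.

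We now work under $\theta$. Let $X_i$ be the sum of $D(Z_t)^2$ over measurement $i$. Given the past at the start of that measurement, its mean is $\lambda_i=Lm_i(D^2)$. Thus $\sum_i\lambda_i\ge80\tau$ with probability at least $1/2$.

By (2), the conditional covariance of a term of $X_i$ with the sum of the later terms is at most $2\tau$ times the conditional mean of that term. The conditional variance of $X_i$ is therefore at most $(1+4\tau)\lambda_i\le5\tau\lambda_i$.

Choose predictable $c_i\in[0,1]$ such that $\sum_ic_i\lambda_i=\min\{\sum_i\lambda_i,80\tau\}$. The martingale sum $\sum_ic_i(X_i-\lambda_i)$ has variance at most $400\tau^2$, so it is below $-40\tau$ with probability at most $1/4$. Consequently $X=\sum_iX_i$ is at least $40$ with probability at least $1/4$.

Let $Y$ be the square root of the likelihood ratio of $\theta^\star$ to $\theta$ over the round. Then $\mathbb E_\theta Y^2\le1$. Conditioning step by step and using $(1-x)e^x\le1$ also gives $\mathbb E_\theta[Ye^X]\le1$. Splitting on $\{X\ge40\}$ and applying Cauchy–Schwarz, the affinity is

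$$\mathbb E_\theta Y\le e^{-40}+\sqrt{3/4}<7/8.\qquad∎$$

**Proposition 2.** *Let $\mathcal F$ be a finite set of stationary policies and $\delta\in(0,1)$. Using at most $64\log(N/\delta)+2$ rounds with designs in $\mathcal F^n$, the agent can compute estimates such that, with probability at least $1-\delta$,*

$$|\hat\rho(f)-\rho_{\theta^\star}(f)|\le30\tau u\quad\text{for all }f\in\mathcal F.$$

*Proof.* Let $J$ be the smallest odd integer greater than $64\log(N/\delta)$. In round $j\le J$, take $w_j(\theta)$ proportional to the square root of the likelihood of the preceding $j-1$ rounds. Use the design distribution of Theorem 1 for $w_j$ and the current state. Let $\hat\rho_j(f)$ be a $w_j$-median of $\theta\mapsto\rho_\theta(f)$, and let $\hat\rho(f)$ be the median of these $J$ numbers.

Call round $j$ bad if some $\hat\rho_j(f)$ has error greater than $30\tau u$. This is determined before the round starts. For such an $f$, models of total weight at least $1/2$ have error greater than $30\tau u$. By Markov's inequality, the models that miss $f$ with probability above $1/2$ have weight at most $1/4$. Lemma 2 thus applies to weight at least $1/4$. The $w_j$-average of the affinities with $\theta^\star$, denoted by $a_j$, is then at most $31/32$.

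Let $W_j$ be the uniform average over $\theta$ of the square-root likelihood ratio of $\theta$ to $\theta^\star$ after $j$ rounds. Then $W_0=1$, $W_j\ge1/N$, and $\mathbb E_{\theta^\star}[W_j\mid\text{past}]=a_jW_{j-1}$. If $B_j$ counts the bad rounds up to $j$, then $W_je^{B_j/32}$ is a supermartingale. Hence $\mathbb E\,e^{B_J/32}\le N$.

With probability at least $1-\delta$, we obtain $B_J\le32\log(N/\delta)<J/2$. On this event, every median $\hat\rho(f)$ is accurate. ∎

**Theorem 2.** *For all $N\ge2$ and $T\ge1$,*

$$\mathfrak M(\mathcal D,N,T)\le C\inf_{u>0}\{\tau uT+\tau^2\kappa(u)\log N\}.$$

*Proof.* The regret is at most $T$, so we may assume $u\le1$ and $\kappa(u)<\infty$. Put $u_k=2^ku$, and let $k_0$ be the largest $k$ with $u_k\le1$. Let $\mathcal F_{k_0}$ contain, for each $\theta$, one policy $f$ with $\rho_\theta(f)\ge\rho_\theta^*-u$.

For $k=k_0,\dots,0$, phase $k$ applies Proposition 2 to $\mathcal F_k$ with parameters $u_k$ and $\delta_k=4^{-k-1}$. It retains

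$$\mathcal F_{k-1}=\Big\{f\in\mathcal F_k:\hat\rho(f)\ge\max_{f'\in\mathcal F_k}\hat\rho(f')-60\tau u_k\Big\}.$$

Afterwards, the agent follows any policy in $\mathcal F_{-1}$. Only the first $T$ steps of this procedure count.

Call $\rho^*_{\theta^\star}-\rho_{\theta^\star}(f)$ the gap of $f$. As long as the phases succeed, the best policy of $\mathcal F_{k_0}$ survives. Every policy used in phase $k$ then has gap at most $u+120\tau u_{k+1}\le241\tau u_k$, a bound that is trivial for $k=k_0$. If all phases succeed, the final policy has gap at most $121\tau u$.

The length of a block can be drawn at its start. By (2), each block, as well as the final segment, therefore contributes in expectation at most its length times its gap, plus $\tau$. A block in phase $k$ has length at most $162\tau/u_k$. Up to the end of the first failed phase, each block thus costs at most $C\tau^2$. By Proposition 1, the total number of blocks is at most

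$$C\sum_{k\ge0}2^{-k}\kappa(u)(\log N+k+1)\le C\kappa(u)\log N.$$

If phase $k$ is the first to fail, all later policies still belong to $\mathcal F_k$. Their gaps add at most $\sum_k\delta_k\cdot241\tau u_kT\le C\tau uT$ in expectation. Adding these contributions and the benchmark error $\tau$ proves the theorem. ∎

## VI. Lower Bounds on Minimax Regret

A code need not describe the fastest way to explore, because other policies may reach the informative states more often. We handle all policies at once by charging a penalty proportional to the information collected at each step.

**Theorem 3.** *Suppose that a kernel $p\in\mathcal D$ has a $u$-code of length $n\ge1$. There is a class of at most $\max\{n,2\}$ models, all with transition kernel $p$, such that*

$$\mathfrak M_{\mathcal M}\ge\frac{\min\{n,uT\}}{1024}-4\tau.$$

*Proof.* Put $m=\min\{n,uT\}$ and fix a policy $\pi$. All rewards below are Bernoulli and conditionally independent of the next state.

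*Step 1: regret up to a stopping time.* For every model and every stopping time $\sigma\le T$, we claim that

$$\mathfrak R(\pi,\theta)\ge\mathbb E_\theta\sum_{t\le\sigma}\big(\rho_\theta^*-r_\theta(Z_t)\big)-3\tau. \tag{3}$$

With finitely many actions, the optimal $\beta$-discounted value $V$ satisfies Bellman's equation and is attained by a stationary policy $f$ [19]. Abel summation and (2) show that $b=V-\rho_\theta(f)/(1-\beta)$ satisfies $|b|\le\tau$. Bellman's equation then gives

$$r_\theta(s,a)-\rho^*_\theta\le b(s)-\mathbb E[b(S')\mid s,a]+(1-\beta)\tau.$$

Sum over $\sigma<t\le T$ and let $\beta\to1$. The expected excess reward after $\sigma$ is at most $2\tau$, and (3) follows.

*Step 2: the case $nu<1024$.* Here $m\le\sqrt{nuT}\le32\sqrt T$. Take two models in which one action has mean $1/2\pm\varepsilon$ in every state and all other actions have mean $1/2$, where $\varepsilon=1/(8\sqrt T)$. The laws of the history have KL divergence at most $1/3$, and hence total variation distance at most $1/2$. The two regrets sum to at least $\varepsilon T/2$. One of them is at least $\sqrt T/32\ge m/1024$.

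*Step 3: the class for $nu\ge1024$.* Let $\psi_i=(u/e_i)\varphi_i$ and $G=\sum_i\psi_i^2$. Then

$$d_i(\psi_i)=u,\qquad G\le\sum_i\psi_i\le1,\qquad\sum_id_i(G)=\sum_i\frac{u^2}{e_i}\le nu.$$

Define a reference model $0$ and models $i\in[n]$ by

$$r_0=\frac12-\frac G{160},\qquad r_i=r_0+\frac{\psi_i}{20}.$$

Let $\sigma$ be the first $t$ with $\sum_{s\le t}(u+G(Z_s))\ge m$. Then $\sigma\le\lceil m/u\rceil\le\min\{T,2m/u\}$ and $\sum_{t\le\sigma}G(Z_t)\le m+1\le2n$. Put $Y_i(t)=\sum_{s\le t}\psi_i(Z_s)$, so that $\sum_iY_i(\sigma)\le2m/u$.

By Markov's inequality, each of the following fails for at most a quarter of the indices:

$$d_i(G)\le4u,\qquad\mathbb E_0\sum_{t\le\sigma}\psi_i(Z_t)^2\le8,\qquad\mathbb E_0Y_i(\sigma)\le\frac{8m}{nu}.$$

Fix an index $i$ that satisfies all three.

*Step 4: the regret in model $i$.* Since $8m/(nu)\le m/128$, the event $E=\{Y_i(\sigma)\le m/32\}$ has $\mathbb P_0(E)\ge3/4$. By the chain rule, the laws of the history stopped at $\sigma$ satisfy

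$$D_{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16}3\cdot\frac8{400}<\frac18.$$

Pinsker's inequality gives $\mathbb P_i(E)\ge1/2$.

Next, $\rho_i^*\ge d_i(r_i)\ge1/2+u/40$, and so

$$\rho_i^*-r_i\ge\frac1{20}\Big(\frac{u+G}8-\psi_i\Big).$$

Let $\sigma'$ be the minimum of $\sigma$ and the first $t$ with $Y_i(t)>m/32$. We always have $Y_i(\sigma')\le m/32+1$, and $\sigma'=\sigma$ on $E$. Applying (3) to $\sigma'$ yields

$$\mathfrak R(\pi,i)\ge\frac1{20}\Big(\frac m{16}-\frac m{32}-1\Big)-3\tau\ge\frac m{640}-4\tau.\qquad∎$$

**Corollary 1 (Characterization).** *For every family $\mathcal D$ with averaging time at most $\tau$ and every $N\ge\max\{T,2\}$,*

$$c\,\Lambda(T,1)-4\tau\ \le\ \mathfrak M(\mathcal D,N,T)\ \le\ C\tau^2\Lambda(T,\log N)\ \le\ C\tau^2\sqrt{\log N}\,\Lambda(T,1).$$

*Moreover, $\mathfrak M(\mathcal D,N,T)\ge c\,\Lambda(T,1)/\tau$.*

*Proof.* The upper bounds follow from Theorem 2 and Proposition 1. Let $m^*=\sup_{u\le1}\min\{\kappa(u),uT\}$. Applying Theorem 3 to codes of length $\min\{\kappa(u),T\}$ gives $\mathfrak M\ge m^*/1024-4\tau$. Every $u>m^*/T$ has $\kappa(u)\le m^*$, so $\Lambda(T,1)\le2m^*$. The two models of Step 2 always give $\mathfrak M\ge1/32$. Hence $4\tau\le128\tau\mathfrak M$, which proves the last claim. ∎

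For example, if $\kappa(u)\asymp u^{-\beta}$, the regret exponent is $\beta/(1+\beta)$. The lower bound uses a single known kernel. Up to the stated factors, unknown dynamics therefore cost no more than the hardest known dynamics in the family.

### A. Ergodic MDPs with Arbitrary State Spaces

Let $\mathcal S$ be infinite, and let $\mathcal D_\gamma$ contain all kernels with ergodicity coefficient at most $\gamma\in[0,1)$. The case $\gamma=0$ is the contextual bandit problem of [1]. Put $\ell=\log N$ and

$$K_h=\sum_{j=0}^{h-1}\gamma^jK^{j+1},\qquad\Phi=\inf_{h\in\{0,1,\dots\}}\Big\{\gamma^hT+\sqrt{K_hT\ell}\Big\}.$$

**Theorem 4 (Phase Transition).** *For $N\ge(8KT)^4$,*

$$\frac{1-\gamma}{1600}\,\Phi\le\mathfrak M(\mathcal D_\gamma,N,T)\le\frac C{(1-\gamma)^2}\,\Phi.$$

*The upper bound holds for all $N\ge2$. When $T\ge K\ell$, the order of $\Phi$ is given by (1).*

*Proof. Step 1: upper bound.* Fix $p\in\mathcal D_\gamma$ and $z_0\in\mathcal Z$. Put $\nu=p(\cdot|z_0)$ and $\Gamma(\cdot|z)=(p(\cdot|z)-\nu)_+$, a kernel of mass at most $\gamma$. Write $\Gamma_f(\cdot|s)=\Gamma(\cdot|s,f(s))$ and $\bar\Gamma(\cdot|s)=\sum_a\Gamma(\cdot|s,a)$. Invariance gives $\mu_f\le\nu+\mu_f\Gamma_f$. Iterating and using $\Gamma_f\le\bar\Gamma$, we get

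$$\mu_f\le\sum_{j<h}\nu\bar\Gamma^j+\mu_f\Gamma_f^h.$$

The sum does not depend on $f$, and its product with the counting measure on $\mathcal A$ has mass at most $K_h$. The last term has mass at most $\gamma^h$. By Proposition 1, $\kappa(u)\le2K_h/u$ whenever $u\ge2\gamma^h$. Apply Theorem 2 with $u=2\gamma^h+\sqrt{K_h\ell/T}$.

*Step 2: parameters for the lower bound.* Let $h\ge1$ be the smallest integer with $\gamma^hT\le\sqrt{K_hT\ell}$. Evaluating the definition of $\Phi$ at $h-1$ and at $h$ gives

$$\Phi\le2\min\{\gamma^{h-1}T,\sqrt{K_hT\ell}\}. \tag{4}$$

If $h\ge2$, minimality gives $\gamma^{2h-2}T>K_{h-1}\ell\ge\gamma^{h-2}K^{h-1}$. Thus $K^{h-1}\le T$ in all cases. It follows that $h-1\le T/2$ and $N^{-1/4}\le K^{-h}/8$. Define

$$\eta=\frac1{50}\min\Big\{K^{-h},\sqrt{\frac\ell{K_hT}}\Big\},\qquad\varepsilon_j=\eta K^{j+1}\ \ (0\le j<h),\qquad\varepsilon_h=0.$$

*Step 3: the class.* Let $\mathcal O=[N]$. A state consists of an age $I_t\in\{0,\dots,h\}$, a set $\mathcal B_t\subseteq[N]$, and an advice vector $X_t\in\mathcal A^N$. The advice is fresh and uniform at every step, and $(I_1,\mathcal B_1)=(0,[N])$. After action $A_t$, put

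$$\mathcal B_t^+=\{\theta\in\mathcal B_t:X_t(\theta)=A_t\}.$$

In model $\theta$, the reward is Bernoulli with mean $\frac12+\varepsilon_{I_t}\mathbf 1\{\theta\in\mathcal B_t^+\}$. An independent coin then resets $(I,\mathcal B)$ to $(0,[N])$ with probability $1-\gamma$. Otherwise this pair becomes $(\min\{I_t+1,h\},\mathcal B_t^+)$. Unused states of $\mathcal S$ always reset. All transition laws share a component of mass $1-\gamma$, so the kernel belongs to $\mathcal D_\gamma$.

The stationary policy $A_t=X_t(\theta)$ earns $T/2+V$, where $V=\sum_t\mathbb E\,\varepsilon_{I_t}$. For $j<h$ and $t>j$, we have $(1-\gamma)\gamma^j\le\mathbb P(I_t=j)\le\gamma^j$. Therefore

$$\tfrac12(1-\gamma)\eta K_hT\le V\le\eta K_hT. \tag{5}$$

*Step 4: the true advice is rarely followed before it is identified.* Fix a policy, draw $\Theta$ uniformly, and let $\mathbb P$ be the joint law. Let $\mathbb P_0$ be the law under fair-coin rewards. Write $L_t(\theta)$ for the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ before reward $t$, and let $E_t(\theta)$ be the event $\max_{s\le t}L_s(\theta)\le\sqrt N$. For $j<h$ and $s=t-j\ge1$, we claim that

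$$\mathbb P\big(E_s(\Theta),\ \Theta\in\mathcal B_t^+\mid I_t=j\big)\le\tfrac54K^{-j-1}. \tag{6}$$

Put $q_\theta=L_s(\theta)\mathbf 1\{E_s(\theta)\}/N$. On $\{I_t=j\}$,

$$\frac{L_t(\theta)}{L_s(\theta)}\le\prod_{i<j}(1+2\varepsilon_i)\le e^{1/25}<\frac{10}9.$$

By a change of measure, the left side of (6) is at most $\frac{10}9\mathbb E_0[q(\mathcal B_t^+)\mid I_t=j]$.

On $\{I_t=j\}$, the set $\mathcal B_t^+$ is one of the $K^{j+1}$ cells obtained by grouping the indices $\theta$ according to $(X_s(\theta),\dots,X_t(\theta))$. The weights $q$, these advice vectors, and the event $\{I_t=j\}$ are independent. Given $q$, the weight of each cell has mean $K^{-j-1}\|q\|_1$ and variance at most $K^{-j-1}\|q\|_2^2$. The largest cell therefore has expected weight at most $K^{-j-1}\|q\|_1+\|q\|_2$.

Since $\mathbb E_0\|q\|_1\le1$ and $\|q\|_\infty\le N^{-1/2}$, we have $\mathbb E_0\|q\|_2\le N^{-1/4}\le K^{-j-1}/8$. This proves (6).

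*Step 5: identification is unlikely.* For each $\theta$, stop the history when $L_t(\theta)$ first exceeds $\sqrt N$, or after $T$ rewards. Reward $t$ is included only on $E_t(\theta)$, which is contained in $E_{t-j}(\theta)$. By the chain rule, (5) and (6), the stopped laws satisfy

$$\frac1N\sum_\theta D_{KL}(\mathbb P_\theta\|\mathbb P_0)\le\sum_t\sum_{j<h}\mathbb P(I_t=j)\,4\varepsilon_j^2\cdot\tfrac54K^{-j-1}=5\eta V\le\frac\ell{500}.$$

Ville's inequality gives $\mathbb P_0(E_{T+1}(\theta)^c)\le N^{-1/2}$. By data processing, each divergence is at least $\frac\ell2\mathbb P_\theta(E_{T+1}(\theta)^c)-\log2$. Since $\ell\ge16\log2$, we conclude that $\mathbb P(E_{T+1}(\Theta)^c)\le1/4$.

The event $E_{t-j}(\Theta)$ is independent of $\{I_t=j\}$. Together with (6), this gives

$$\mathbb P(\Theta\in\mathcal B_t^+\mid I_t=j)\le\tfrac58+\tfrac14=\tfrac78.$$

The Bayesian regret is thus at least $V/8$. By (4), (5) and $K_hK^{-h}\ge\gamma^{h-1}$, it is at least $(1-\gamma)\Phi/1600$.

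*Step 6: the three regimes.* If $\gamma K<1$, then $K\le K_h\le K/(1-\gamma K)$ for $h\ge1$, and we let $h\to\infty$. If $\gamma K=1$, then $K_h=Kh$, and the best $h$ is of order $\log_K(T/\ell)$. If $\gamma K>1$, then $K_h\asymp(\gamma K)^h$ for $h\ge1$, and the two terms balance when $(K/\gamma)^h\asymp T/\ell$. Substitution gives (1). ∎

### B. Multi-Armed and Contextual Bandits

In both problems, the $K$ constant policies form a $1$-code, and every $d_f$ is dominated by one measure of mass $K$. Hence $K\lfloor1/u\rfloor\le\kappa(u)\le K/u$.

Take $N\ge(8KT)^4$ and $T\ge K\log N$. The multi-armed bandit has minimax regret of order $\sqrt{KT}$ [20]. By Theorem 4 with $\gamma=0$, the contextual bandit has minimax regret of order $\sqrt{KT\log N}$. Both ends of Corollary 1 are therefore attained by families with the same order of $\kappa$, and the factor $\sqrt{\log N}$ cannot be removed.

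### C. Coverable MDPs

Suppose that, for each kernel, all the laws $d_f$ are dominated by one measure of mass $C_{\rm cov}$. This is the stationary form of coverability [5]. Then $\kappa(u)\le C_{\rm cov}/u$, and Theorem 2 gives regret $O(\tau^{3/2}\sqrt{C_{\rm cov}T\log N})$.

The weaker $L_1$-coverability of [6] does not suffice for this rate. At a given layer, it is bounded by $\inf_{\bar d}\sup_d\sum_zd(z)^2/\bar d(z)$, where $d$ ranges over the occupancy laws of policies and $\bar d$ over their mixtures.

Fix an even $k\ge2$ and consider two actions and layers $0,\dots,k+1$. Each episode starts in a corridor. Layer $j+1$ contains a corridor state, a sink, and level $j$ of a binary tree. In the tree, the action selects a child, and the sink is absorbing until the episode ends. In the corridor at layer $j\le k$, the agent may stay or jump. A jump reaches a uniform node of level $j$ with probability $\beta_j=2^{(j-k)/2}$, and reaches the sink otherwise.

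For layer $i+1$, let $\bar d$ mix equally the policies that stay, jump to level $0$, and jump to level $i$, each with a uniform action at that layer. A deterministic policy that jumps to level $j\le i$ has $\sum d(z)^2\le\beta_j^22^{-j}=2^{-k}$ on the tree. The corridor, the sink and the tree thus contribute at most $6$, $12$ and $6\cdot2^{i-k}/\beta_i\le6$, respectively. By convexity, the $L_1$-coverability is at most $24$.

On the other hand, the $2^k$ policies that jump to level $0$ and walk to distinct leaves form a code with $u=2^{-k/2}/(k+2)$. At $T=2^{3k/2}$, Theorem 3 gives regret $\Omega(T^{2/3}/\log T)$ with at most $T$ models.

## VII. Conclusion

The worst-case minimax regret of a family of mixing MDPs is governed by how many policies can be told apart from one stationary sample. Duality converts a bound on this number into an exploration scheme, and a large code yields hard rewards. For ergodic MDPs with no further structure, the contextual bandit rate holds exactly when $\gamma K<1$.

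The powers of $\tau$ in our upper and lower bounds do not match, and the algorithm is not computationally efficient. We also require every stationary policy to mix. Whether a similar characterization holds when only the optimal bias is bounded remains open.
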